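# A Short Proof of Oracle Efficiency for Mean Functions of Complex 3D Objects, under a Sharp Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The simultaneous confidence corridors of Wang et al. (2025) for three-dimensional (3D) objects rest on one theorem: the mean of the noise-free objects has a Gaussian limit in the supremum norm, and a penalized spline estimator is uniformly within $o_P(n^{-1/2})$ of it. This article gives a short, elementary proof for uniform grids and quasi-uniform triangulations, provided that the spline space has adequate degree and a stable local basis. The printed theorem needs a correction, because its assumptions place no upper bound on the number of voxels. We supply the missing bound and show that it cannot be weakened: whenever it fails, the conclusion is false for some admissible error distribution. The proof reduces to one weighted matrix inequality, dominated convergence and a Chernoff bound.

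*Key words and phrases:* Functional data; Oracle efficiency; Simultaneous confidence corridors; Triangulation; Trivariate splines.

## 1. Introduction

Brain scans and other 3D images record a noisy signal over an irregular region. To decide where the mean signal is large, or where two populations differ, one needs a confidence statement valid at all locations at once. Wang et al. (2025) obtain such simultaneous confidence corridors (SCCs) in the model
$$Y_i(z)=\mu(z)+\eta_i(z)+\sigma(z)\varepsilon_i(z),\qquad z\in\Omega\subset\mathbb R^3,\quad i=1,\dots,n. \tag{1.1}$$
Their main result, Theorem 2, compares a penalized spline estimator $\widehat\mu$ with the unobservable "oracle" $\bar\mu=\mu+n^{-1}\sum_i\eta_i$.

Results of this type have been proved in two ways. For splines, Cao et al. (2012) treat curves by strong approximation, and Wang et al. (2020) treat planar images. The 3D theory builds on Li et al. (2022). That work compares empirical and integral inner products, invokes a spline approximation theorem, quotes a supremum-norm bound for the unpenalized projection from Huang (2003), and then passes to the penalized fit.

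For kernel-type estimators, Degras (2011) and Berger et al. (2024) use functional central limit theorems for Hölder processes, and the latter control the noise by an entropy bound. Their arguments concern compactly supported weights on a cube, so they do not cover spline least squares.

The proof below needs none of these tools. One pointwise inequality for the penalized normal equations gives both the stability and the bias of the smoother. Dominated convergence then handles the random effects, and a Chernoff bound handles the noise. The only limit theorem used is the multivariate central limit theorem.

The individual devices are classical. Conjugation by exponential weights goes back to Combes and Thomas (1973). The locality of least squares projections was developed by Douglas et al. (1975), Demko (1977), von Golitschek and Schumaker (2002) and Huang (2003). The bias is treated by Taylor expansion, as for kernel estimators, and the truncation is in the style of Fuk and Nagaev (1971).

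The printed theorem is false if read literally, for two reasons. First, it places no condition on the spline space; we state one as (S). Second, it allows arbitrarily many voxels; we add a growth condition (G) and prove that it is necessary. All other assumptions are kept or weakened. These comparisons refer to the main text of the accepted version of Wang et al. (2025); its supplement was not consulted.

Section 2 describes the estimator and the assumptions. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Material at the end.

## 2. Penalized Spline Estimation of the Mean Function

### 2.1 Observed Data and Model Setup

Let $\Omega$ be the closure of a fixed bounded polyhedral domain, and let $\|\cdot\|_\infty$ be the supremum norm on $\Omega$. Limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants independent of $n$.

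We observe
$$Y_{ij}=\mu(z_j)+\sum_k\xi_{ik}\phi_k(z_j)+\sigma(z_j)\varepsilon_{ij},\qquad i\le n,\quad j\le N.$$
The score sequences $(\xi_{ik})_k$ are i.i.d. in $i$, with uncorrelated entries of mean zero and variance one. Thus $\eta_i=\sum_k\xi_{ik}\phi_k$ has covariance $G_\eta(z,z')=\sum_k\phi_k(z)\phi_k(z')$.

As in Wang et al. (2025), the points $z_j$ form a uniform grid in $\Omega$. We use only the following consequence: a ball of radius $t\ge CN^{-1/3}$ contains at most $CNt^3$ grid points, and at least $cNt^3$ if it lies in $\Omega$.

### 2.2 Splines over Triangulations

Let $\triangle$ be a triangulation of $\Omega$ into tetrahedra, with longest edge $h$. For fixed $d$ and $r$, let $\mathcal S=\mathcal S_d^r(\triangle)$ be the space of $C^r$ functions that are polynomials of degree at most $d$ on each tetrahedron.

A basis $\{B_m\}$ of $\mathcal S$ is *stable and local* if every support has diameter at most $Ch$ and
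$$c\|\gamma\|_q\le h^{-3/q}\Big\|\sum_m\gamma_mB_m\Big\|_{L^q(\Omega)}\le C\|\gamma\|_q,\qquad q=2,\infty. \tag{2.1}$$
On quasi-uniform triangulations, the Lagrange nodal basis has this property for $r=0$ and $d\ge1$. Davydov (2001) constructs such a basis for all $r\ge1$ and $d\ge8r+1$.

### 2.3 The Penalized Estimator

Let $\mathcal E(f,g)=\sum_{T\in\triangle}\int_T\sum_{u,v=1}^3(\partial_u\partial_vf)(\partial_u\partial_vg)$. For $\rho_n\ge0$, the estimator $\widehat\mu$ minimizes
$$\sum_{i,j}\{Y_{ij}-s(z_j)\}^2+\rho_n\mathcal E(s,s)$$
over $s\in\mathcal S$. Put
$$M=Nh^3,\qquad \nu=\frac{\rho_n}{nN},\qquad a=\sqrt n\,M,$$
so that $M$ is the order of the number of voxels in a tetrahedron. Define
$$\langle f,g\rangle=\frac1M\sum_jf(z_j)g(z_j),\qquad [f,g]=\langle f,g\rangle+\nu h^{-3}\mathcal E(f,g).$$
Then $\widehat\mu=L\bar Y$, where $\bar Y(z_j)=n^{-1}\sum_iY_{ij}$ and the spline $Ly\in\mathcal S$ solves the normal equations
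$$[Ly,s]=\langle y,s\rangle\qquad\text{for all }s\in\mathcal S. \tag{2.2}$$

### 2.4 Assumptions

The following conditions are implied by Assumptions (A1)–(A6) of Wang et al. (2025).

**(C1)** $\mu\in\mathcal W^{\ell+1,\infty}(\Omega)$ for an integer $\ell\ge1$, in the usual sense that its derivatives up to order $\ell$ are Lipschitz.

**(C2)** The $\varepsilon_{ij}$ are independent copies of a variable $\varepsilon$ with mean zero, variance one and $\mathrm E|\varepsilon|^p<\infty$, where $p=4+\delta_2>4$.

**(C3)** The $\phi_k$ are continuous and $\sum_k\|\phi_k\|_\infty<\infty$. Also, $G_\eta(z,z)\ge c$ and $c\le\sigma(z)\le C$ on $\Omega$.

**(C4)** The triangulation is quasi-uniform: every tetrahedron contains a ball of radius $ch$.

**(C5)** $\log n=o(M)$, $\;h^{\ell+1}=o(n^{-1/2})$ and $\nu=o\{\min(h^4,n^{-1/2}h^2)\}$.

Two further conditions do not appear in their statement.

**(S)** $d\ge\ell$, and $\mathcal S$ has a stable local basis.

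**(G)** $nN=O(a^p)$, that is, $nN=O\{(\sqrt n\,Nh^3)^{4+\delta_2}\}$.

By Section 2.2, (S) holds whenever $d\ge\max(\ell,8r+1)$. Some restriction on the space is unavoidable. For instance, if $d=r$, then $\mathcal S$ contains only polynomials, and a nonpolynomial mean cannot be estimated consistently.

## 3. Simultaneous Confidence Corridors

### 3.1 One-sample SCC

Let $\zeta$ be the continuous centered Gaussian process with covariance $G_\eta(z,z')\{G_\eta(z,z)G_\eta(z',z')\}^{-1/2}$. For $\alpha\in(0,1)$, let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\zeta\|_\infty$.

**Theorem 1.** *Suppose that (C1)–(C5) and (S) hold.*

*(i) For every $\alpha\in(0,1)$,*
$$P\Big\{\sup_{z\in\Omega}\sqrt n\,|\bar\mu(z)-\mu(z)|\,G_\eta(z,z)^{-1/2}\le q_{1-\alpha}\Big\}\to1-\alpha .$$

*(ii) If (G) holds, then $\|\widehat\mu-\bar\mu\|_\infty=o_P(n^{-1/2})$.*

*(iii) If (G) fails, there is an error distribution satisfying (C2) for which $\sqrt n\,\|\widehat\mu-\bar\mu\|_\infty$ is not even bounded in probability.*

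**Remark 1.** Parts (i) and (ii) are the two conclusions of Theorem 2 of Wang et al. (2025). By part (iii), among the designs satisfying the other conditions, (G) selects exactly those for which that theorem holds for all the error distributions it admits.

**Remark 2.** Their assumptions do not imply (G). In the present notation, their (A5) amounts to
$$\log n\ll M\ll \frac{n^{1-2/p}}{\log n},\qquad h^{\ell+1}\ll n^{-1/2},\qquad \nu\ll\min(n^{-1/2}h^{7/2},N^{1/2}h^7,h^{11/2}).$$
Take $\ell=1$, $p=6$, $h\asymp n^{-1}$, $N\asymp n^3\log^2n$ and $\rho_n=0$, with $\mu=0$, $\sigma=1$ and a single constant eigenfunction. Then (A1)–(A6) hold. However, $nN\asymp n^4\log^2n$ while $a^6\asymp n^3\log^{12}n$, so part (iii) gives a counterexample to the printed statement.

**Remark 3.** If the errors have moments of all orders, $p$ may be taken arbitrarily large. Condition (G) then holds whenever $N$ grows at most polynomially in $n$.

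**Corollary 1.** *Under (C1)–(C5), (S) and (G),*
$$P\big\{\mu(z)\in\widehat\mu(z)\pm n^{-1/2}q_{1-\alpha}G_\eta(z,z)^{1/2}\text{ for all }z\in\Omega\big\}\to1-\alpha .$$

### 3.2 Comparison of Two Independent Groups

Consider independent samples of sizes $n_1,n_2$, with $n_1/n_2\to\tau\in(0,\infty)$. Put $V=G_{1\eta}+\tau G_{2\eta}$, and define $q_{12,\alpha}$ as $q_{1-\alpha}$ with $V$ in place of $G_\eta$.

**Corollary 2.** *If both samples satisfy (C1)–(C5), (S) and (G), then*
$$P\Big\{\sup_{z\in\Omega}\sqrt{n_1}\,\big|(\widehat\mu_1-\widehat\mu_2)(z)-(\mu_1-\mu_2)(z)\big|\,V(z,z)^{-1/2}\le q_{12,\alpha}\Big\}\to1-\alpha .$$

## 4. Conclusions and Discussion

Oracle efficiency comes from a uniformly bounded smoother that reproduces smooth functions and averages out the noise. Once (G) is imposed, several of the original conditions become unnecessary. These are the upper bound on $M$, the differentiability of the eigenfunctions with its accompanying rate conditions, and the higher moments and mutual independence of the scores. A larger penalty is also allowed.

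Condition (S) remains a restriction. Li et al. (2022) work with $d\ge6r+3$. For $r=0$ and $r=1$, the values common in practice, this implies $d\ge8r+1$. For $d\le8r$, which includes the numerical work of Wang et al. (2025), Theorem 1 applies only when a stable local basis exists. Section S4 shows that part (ii) also holds for any $d$ and $r$ if one grants the approximation and projection bounds that the earlier theory imports. Estimation of $G_\eta$ is not treated here.

## Supplementary Material

Throughout, $n$ is sufficiently large. Sections S1–S3 assume (C1)–(C5) and (S).

### S1. The Smoother

We begin with three elementary facts.

**(F1)** For $s\in\mathcal S$ and $T\in\triangle$, the derivatives of order $k$ satisfy $\sup_T|D^ks|\le Ch^{-k}\sup_T|s|$. To see this, map $T$ affinely to a fixed tetrahedron, and use (C4) and the equivalence of norms on polynomials of degree at most $d$.

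**(F2)** We have $\|B_m\|_\infty\le C$. The support of $B_m$ has volume at most $Ch^3$ and contains at most $CM$ grid points.

**(F3)** For $k\ge1$, at most $Ck^3$ supports meet a given ball of radius $kh$. Indeed, the corresponding $B_m$ are linearly independent piecewise polynomials living on at most $Ck^3$ tetrahedra. In particular, $\dim\mathcal S\le Ch^{-3}$.

By (F1) and (F2), every $s\in\mathcal S$ satisfies
$$\nu h^{-3}|\mathcal E(s,B_m)|\le C\nu h^{-2}\|D^2s\|_\infty\le C\nu h^{-4}\|s\|_\infty. \tag{S.1}$$
Since $\nu\le h^4$, it follows that
$$|[s,B_m]|\le C\|s\|_\infty. \tag{S.2}$$
The key step is a localized converse of (S.2).

**Lemma 1.** *Let $z\in\Omega$ and $t_m=\operatorname{dist}(z,\operatorname{supp}B_m)/h$. For all $s\in\mathcal S$, with $C$ independent of $z$ and $s$,*
$$|s(z)|\le C\max_m\frac{|[s,B_m]|}{(1+t_m)^{\ell+1}}.$$

*Proof.* Write $s=\sum_m\gamma_mB_m$ and $\Gamma=([B_m,B_{m'}])_{m,m'}$, so that $(\Gamma\gamma)_m=[s,B_m]$.

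Shrink a tetrahedron $T$ by a small fixed factor toward a point where $|s|$ attains its maximum on $T$. By (F1), $|s|\ge\frac12\sup_T|s|$ on the shrunken copy. By (C4), the interior of this copy contains at least $cM$ grid points. Hence, by (2.1),
$$\gamma^\top\Gamma\gamma\ge\langle s,s\rangle\ge c\sum_T\sup_T|s|^2\ge ch^{-3}\|s\|_{L^2}^2\ge c_0\|\gamma\|_2^2. \tag{S.3}$$

Let $W=\operatorname{diag}(e^{-\delta t_m})$ with $0<\delta\le1$. The matrix $W\Gamma W^{-1}-\Gamma$ has entries
$$\{e^{\delta(t_{m'}-t_m)}-1\}\Gamma_{mm'}.$$
An entry vanishes unless the two supports meet. In that case $|t_m-t_{m'}|\le C$, so the entry is $O(\delta)$ by (S.2). By (F3), each row and column has boundedly many nonzero entries. The spectral norm of this matrix is therefore at most $C\delta$.

Fix $\delta$ so that $C\delta\le c_0/2$. Then (S.3) gives
$$\|W\Gamma\gamma\|_2=\|(W\Gamma W^{-1})W\gamma\|_2\ge\tfrac12c_0\|W\gamma\|_2 .$$
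Only boundedly many $B_m$ are nonzero at $z$, and each of them has $t_m=0$. Thus
$$|s(z)|^2\le C\|W\gamma\|_2^2\le C\sum_me^{-2\delta t_m}[s,B_m]^2 .$$
The lemma follows because $\sum_me^{-2\delta t_m}(1+t_m)^{2\ell+2}\le C$ by (F3). ∎

By (S.3), the equations (2.2) have a unique solution. Write $\beta(y)=\max_m|\langle y,B_m\rangle|$, and note that $\beta(y)\le C\max_j|y(z_j)|$ by (F2).

**Lemma 2.**

*(a) For all data $y$, $\;c\beta(y)\le\|Ly\|_\infty\le C\beta(y)$.*

*(b) For fixed $f\in\mathcal W^{\ell+1,\infty}(\Omega)$, $\;\|Lf-f\|_\infty\le C_f(h^{\ell+1}+\nu h^{-2})=o(n^{-1/2})$.*

*(c) For fixed continuous $f$, $\;\|Lf-f\|_\infty\to0$.*

*Proof.* (a) Apply (S.2) and Lemma 1 to $s=Ly$, and use (2.2).

(b) Fix $z$, and let $Q$ be the Taylor polynomial of $f$ at $z$ of degree $\ell$. Then $Q\in\mathcal S$, $Q(z)=f(z)$ and $\|D^2Q\|_\infty\le C_f$. Since $\Omega$ is a fixed connected polyhedron, every $x\in\Omega$ is joined to $z$ within $\Omega$ by a broken line of length at most $C|x-z|$. Integrating along this line gives $|f(x)-Q(x)|\le C_f|x-z|^{\ell+1}$. By (2.2), (F2) and (S.1),
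$$|[Lf-Q,B_m]|=|\langle f-Q,B_m\rangle-\nu h^{-3}\mathcal E(Q,B_m)|\le C_f\{h^{\ell+1}(1+t_m)^{\ell+1}+\nu h^{-2}\}.$$
Now apply Lemma 1 to $s=Lf-Q$, and use (C5).

(c) The operators $L$ are uniformly bounded by (a), and they converge to the identity on polynomials by (b). Polynomials are dense in $C(\Omega)$. ∎

### S2. The Measurement Errors

Put $\bar e(z_j)=\sigma(z_j)\,n^{-1}\sum_i\varepsilon_{ij}$ and $w_{mj}=B_m(z_j)\sigma(z_j)$. Then
$$\sqrt n\,\beta(\bar e)=\max_m|U_m|,\qquad U_m=\frac1a\sum_{i,j}w_{mj}\varepsilon_{ij}.$$

**Lemma 3.** *Under (G), $\max_m|U_m|=o_P(1)$.*

*Proof.* After dividing by a constant, we may assume $|w_{mj}|\le1$. Fix $t>0$, and put $A=(p+1)/t$ and $\theta=A\log a$. Define $U_m'$ as $U_m$, with each error replaced by $\varepsilon'_{ij}=\varepsilon_{ij}I(|\varepsilon_{ij}|\le a/A)$. By (G) and $\mathrm E|\varepsilon|^p<\infty$, the probability that any error is changed is at most
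$$nN\,P(|\varepsilon|>a/A)\le Ca^pP(|\varepsilon|>a/A)\to0 .$$

Let $X=\pm\theta w_{mj}\varepsilon'_{ij}/a$. Since $|X|\le\log a$, we have $e^X\le1+X+X^2+aX^4$, as one sees by treating $X\le1$ and $X>1$ separately. Also $|\mathrm E\varepsilon'_{ij}|\le A/a$, because $\varepsilon$ has mean zero and variance one. Therefore
$$\mathrm Ee^X\le1+\frac{A\theta}{a^2}+\frac{\theta^2}{a^2}+\frac{C\theta^4}{a^3}\le\exp(3\theta^2/a^2).$$

The sum $U'_m$ has at most $CnM$ nonzero terms, and $\log a=o(M)$ by (C5). Hence, uniformly in $m$,
$$\mathrm Ee^{\pm\theta U_m'}\le\exp(C\theta^2/M)=a^{o(1)}.$$
There are at most $Ch^{-3}\le CN\le Ca^p$ indices $m$, so
$$P\big(\max_m|U_m'|>t\big)\le Ca^{p+o(1)}e^{-\theta t}=Ca^{-1+o(1)}\to0.\qquad∎$$

### S3. Proofs of Theorem 1 and the Corollaries

Let $Z_{nk}=n^{-1/2}\sum_i\xi_{ik}$, so that $\mathrm E|Z_{nk}|\le1$. By (C3), the series $\sqrt n(\bar\mu-\mu)=\sum_kZ_{nk}\phi_k$ converges uniformly almost surely.

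*Proof of Theorem 1(i).* Put $g_k(z)=\phi_k(z)G_\eta(z,z)^{-1/2}$. These functions are continuous, with $\sum_k\|g_k\|_\infty<\infty$ and $\sum_kg_k^2=1$. We may take $\zeta=\sum_kZ_kg_k$, where the $Z_k$ are independent standard normal variables.

For fixed $K$, the multivariate central limit theorem gives
$$\Big\|\sum_{k\le K}Z_{nk}g_k\Big\|_\infty\xrightarrow{D}\Big\|\sum_{k\le K}Z_kg_k\Big\|_\infty .$$
Restoring the remaining terms changes either side by at most $\sum_{k>K}\|g_k\|_\infty$ in $L^1(P)$, uniformly in $n$. Hence $\|\sum_kZ_{nk}g_k\|_\infty\xrightarrow{D}\|\zeta\|_\infty$.

It remains to check that $\|\zeta\|_\infty$ has no atom. Choose $K$ with $\sum_{k\le K}g_k^2>0$ on $\Omega$, and condition on $R=\sum_{k>K}Z_kg_k$. The convex function $F(x)=\|\sum_{k\le K}x_kg_k+R\|_\infty$ has no local maximum. Indeed, if the norm is attained at $z$, then moving $x$ in one of the directions $\pm(g_k(z))_{k\le K}$ increases it. Thus $\{F=q\}$ lies in the boundary of the convex set $\{F\le q\}$, which has Lebesgue measure zero. ∎

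*Proof of Theorem 1(ii).* Since $L$ is linear and bounded,
$$\sqrt n(\widehat\mu-\bar\mu)=\sqrt n(L\mu-\mu)+\sum_kZ_{nk}(L\phi_k-\phi_k)+\sqrt n\,L\bar e .$$
The first term tends to zero uniformly by Lemma 2(b).

The expected norm of the second term is at most $\sum_k\|L\phi_k-\phi_k\|_\infty$. By Lemma 2(a) and (c), each summand is at most $C\|\phi_k\|_\infty$ and tends to zero. The sum therefore tends to zero by dominated convergence.

Applying Lemma 2(a) to the third term, we obtain, without using (G),
$$c\max_m|U_m|-o_P(1)\le\sqrt n\,\|\widehat\mu-\bar\mu\|_\infty\le C\max_m|U_m|+o_P(1). \tag{S.4}$$
Lemma 3 completes the proof. ∎

*Proof of Theorem 1(iii).* Since $nN/a^p$ is unbounded, there is a subsequence $(n_k,N_k,a_k)$ with $a_k\ge1$ and
$$\sum_k\frac{(ka_k)^p}{n_kN_k}\le\frac12 .$$
Define a symmetric distribution by giving total mass $1/(n_kN_k)$ to the pair $\pm ka_k$ for each $k$. Put the remaining mass on a pair $\pm b$, with $b$ chosen to make the variance one. This distribution satisfies (C2).

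At $n=n_k$, with probability at least $1-e^{-1}$, some error has $|\varepsilon_{ij}|\ge ka_k$. Condition on all the absolute errors and select such a pair $(i,j)$. Expanding the constant $1$ in the basis and using (2.1) and (F3) gives an index $m$ with $|w_{mj}|\ge c$. Reversing the sign of $\varepsilon_{ij}$ changes $U_m$ by at least $2ck$, so $|U_m|\ge ck$ with conditional probability at least $1/2$. Hence
$$P\big(\max_m|U_m|\ge ck\big)\ge(1-e^{-1})/2$$
along the subsequence, and (S.4) gives the claim. ∎

*Proof of the corollaries.* Corollary 1 follows from part (ii), the atomless limit found in part (i), and Slutsky's theorem.

For Corollary 2, part (ii) replaces each estimator by its oracle. The proof of part (i) then applies to the combined family of functions $\phi_{1k}(z)V(z,z)^{-1/2}$ and $-\sqrt\tau\,\phi_{2k}(z)V(z,z)^{-1/2}$. The scores of the two groups are independent, and those of the second carry a factor $\{n_1/(\tau n_2)\}^{1/2}\to1$. ∎

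### S4. Spline Spaces without a Known Local Basis

This section is not needed for Theorem 1. In place of (S), assume the following two properties, which are of the kind quoted by Li et al. (2022).

- The unpenalized smoother $L_0$ satisfies $\|L_0y\|_\infty\le C\max_j|y(z_j)|$.
- Each $f\in\mathcal W^{\ell+1,\infty}(\Omega)$ has an approximant $s_f\in\mathcal S$ with $\|f-s_f\|_\infty\le C_fh^{\ell+1}$ and $\|D^2s_f\|_\infty\le C_f$.

Let $\{B_m\}$ now denote the Bernstein polynomials of the individual tetrahedra, with each grid point assigned to one tetrahedron containing it. They satisfy (F2), (F3) and (S.1). Their Gram matrix under $\langle\cdot,\cdot\rangle$ is block diagonal, with blocks of fixed size and eigenvalues bounded below as in (S.3).

Given $y$ and $s\in\mathcal S$, define $v$ in their span by
$$\langle v,B_m\rangle=\langle y-s,B_m\rangle-\nu h^{-3}\mathcal E(Ly,B_m)\qquad\text{for all }m.$$
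By (2.2), $Ly-s=L_0v$. Therefore, by (S.1),
$$\|Ly-s\|_\infty\le C\|v\|_\infty\le C\big\{\beta(y-s)+\nu h^{-2}\|D^2s\|_\infty+\nu h^{-4}\|Ly-s\|_\infty\big\}.$$
The last term can be absorbed because $\nu=o(h^4)$. Taking $s=0$ gives the upper bound in Lemma 2(a), and taking $y=f$, $s=s_f$ gives Lemma 2(b). Lemma 2(c), Lemma 3, parts (i) and (ii) of Theorem 1, and both corollaries follow as before.
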